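# Economics of Selection with an Arbitrary Menu of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst pays for experiments on $k$ independent alternatives and then selects one of them or a known standard. This paper allows each alternative to have any finite menu of nondestructive experiments, with arbitrary distributions and an integrable reward. We first prove that, for one alternative, a single adaptive sequence of experiments serves all standards at once. For every standard, stopping optimally along the sequence earns at least as much as the best plan tailored to that standard would earn if experiments cost 150 times as much. We then build a selection procedure from one-alternative calculations. If the alternatives are a priori identical, it earns at least the Bayes-optimal net reward of the problem whose costs are multiplied by 450. If each alternative has at least one a priori identical twin, the factor is 900. The factors do not depend on $k$, the distributions, or the size of the menu, and they do not multiply the opportunity cost. They fall to 3 and 6 when there is one type of experiment. Without twins we obtain a weaker guarantee.

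*Key words:* ranking and selection; sequential design of experiments; Bayesian; dynamic programming; Whittle integral

---

This paper studies how to choose the best of several alternatives when information can be bought in many ways. A system can be simulated at several levels of fidelity or under different scenarios, and a component can be tested at different loads. The analyst must decide which alternative to study, which experiment to run on it, and when to stop.

Chick and Frazier (2012) gave an economic formulation of this task with one type of sample per alternative: maximize the expected reward of the selection less the cost of sampling. Chick et al. (2026) review the approach. The dynamic program is out of reach when $k$ is even moderately large. Chick and Frazier therefore solved the comparison of one alternative with a known standard, following Chernoff (1961), and used that solution as a heuristic for $k>1$. Their work raises a basic question. Does knowing how to compare one alternative with a standard suffice, provably, for selecting the best of many?

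A choice of experiments makes a positive answer look unlikely. The best experiment depends on the standard, and an experiment that is ideal for one standard may be useless for another. In a selection problem the relevant standard is set by the best rival, which is itself unknown.

Section 1 states the model. Section 2 shows that this obstacle costs only a constant factor: every alternative has one sequence of experiments that is competitive for all standards simultaneously (Theorem 1). Section 3 combines such sequences into a selection procedure. When every alternative has an a priori identical twin, the procedure earns at least as much as an optimal policy that pays a constant factor more per experiment (Theorem 2). Section 4 treats alternatives without twins (Theorem 3).

The closest earlier work concerns bandit superprocesses. Whittle (1980) showed that an index policy is optimal if the best control of each alternative does not depend on the outside option. That condition is restrictive. Without it, his formula remains an upper bound (Brown and Smith 2013). Theorem 1 says that, for the choice among nondestructive experiments, Whittle's condition always holds up to a universal factor in cost. Theorem 2 says that, with twins, his bound is attained in the same sense. Scully and Doval (2024) and Chawla et al. (2024) developed the method of approximating each alternative for all outside options and then combining the approximations. We follow that method, but our factor applies to experimental costs alone and holds for every menu. Liang et al. (2022) found designs that are exactly optimal for all decision problems in a class of Gaussian models.

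Other guarantees secure a fraction of the optimal reward. Examples concern search with optional inspection (Beyhaghi and Kleinberg 2019, Fu et al. 2023) and budgeted learning (Guha 2026). Such guarantees do not control the total penalty, meaning sampling cost plus opportunity cost, on which selection procedures are compared. In Table 2 of Chick and Frazier (2012), the best procedures have a penalty below 1% of the reward. Theorem 2 bounds the penalty relative to its own optimal value.

The results are structural. They assume that one-alternative dynamic programs are solved exactly, and the constants are not claimed to be sharp.

## 1. The Selection Problem with a Menu of Experiments

Alternative $0$ is a standard with known reward $U_0=m$. Alternative $i=1,\dots,k$ has an unknown reward $U_i$ with $\mathrm E|U_i|<\infty$. It comes with a description $X_{i,0}$, such as covariates or pilot data, which is observed at no charge and may be empty. It also has a finite, nonempty menu of experiment types. Each use of type $e$ costs $c_{i,e}>0$, and the $n$th use returns $X_{i,e,n}$.

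Observations take values in standard Borel spaces. The joint law of $U_i$, $X_{i,0}$, and the array $(X_{i,e,n})$ is known and otherwise arbitrary. Different alternatives are independent. Because the array is drawn once and for all, experiments are *nondestructive*: they neither change an alternative nor rule out other experiments. The models of Chick and Frazier (2012), with known or unknown variances, are special cases with one type per menu.

Two alternatives are *twins* if they have the same menu, costs, and joint law. Their realized descriptions may differ, and all expectations below average over descriptions. The alternatives are *a priori identical* if every two of $1,\dots,k$ are twins.

A policy $\pi$ chooses experiments sequentially, possibly at random, stops almost surely, and selects $I\in\{0,\dots,k\}$. Let $C$ be its total cost. For a *price* $\kappa>0$, define
$$V^\pi(\kappa)=\mathrm E_\pi[U_I-\kappa C],\qquad V^*(\kappa)=\sup_\pi V^\pi(\kappa).$$
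The analyst's actual price is $1$. The opportunity cost is $OC=\max_iU_i-U_I$, so maximizing $V^\pi(1)$ is the same as minimizing the total penalty $\mathrm E_\pi[C+OC]$. All proofs are in the appendix.

## 2. Comparing One Alternative to Every Standard at Once

This section concerns one alternative, so we omit $i$. Its state $s$ is the data observed so far, $\mu(s)=\mathrm E[U\mid s]$ is its posterior mean, and $c_{\min}$ is the smallest cost on its menu. We fix regular conditional distributions and ignore null sets of states.

### 2.1. A Known Standard

A *plan* starts at $s$, performs experiments adaptively, and stops almost surely at a state $s'$ after spending $C$. Against a standard $y$, stopping yields $g(y,s)=\max\{y,\mu(s)\}$. The optimal value is
$$v_\kappa(y,s)=\sup_{\text{plans}}\mathrm E_s[g(y,s')-\kappa C].$$
The following facts are essentially standard (Whittle 1980, Hay et al. 2012, Chawla et al. 2024).

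**Proposition 1.** *Fix $\kappa>0$.*

*(a) If $s^e$ denotes the state after one experiment of type $e$, then*
$$v_\kappa(y,s)=\max\Big\{g(y,s),\ \max_e\big(\mathrm E_s v_\kappa(y,s^e)-\kappa c_e\big)\Big\}.\tag{1}$$
*Any plan that always takes a maximizing action is optimal and satisfies $\kappa\,\mathrm E_sC\le \mathrm E_s|U-\mu(s)|$.*

*(b) There are finite numbers $\ell_\kappa(s)\le\mu(s)\le u_\kappa(s)$ such that $v_\kappa(y,s)=\mu(s)$ exactly when $y\le\ell_\kappa(s)$, and $v_\kappa(y,s)=y$ exactly when $y\ge u_\kappa(s)$. If they differ, some experiment attains the maximum in (1) for each $y\in[\ell_\kappa(s),u_\kappa(s)]$. There is a random variable $W$ in that interval, with mean $\mu(s)$, such that $v_\kappa(y,s)=\mathrm E\max\{y,W\}$ for all $y$.*

*(c) For every plan, $\mathrm E_s v_\kappa(y,s')\ge v_\kappa(y,s)$.*

We call $W$ the *surrogate* of the alternative. The endpoints $u_\kappa$ and $\ell_\kappa$ play the roles of the reservation value of Weitzman (1979) and the backup value of Doval (2018). We write $v_\kappa(y)$ for the initial value averaged over the description. Its surrogate is the corresponding mixture.

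### 2.2. Designs That Do Not Depend on the Standard

A *design* $D$ always prescribes a next experiment, as a function of the data and an independent random seed. It does not refer to a standard. Once a design is fixed, the only remaining decision is when to stop. Let $v^D_\kappa(y)$ be the optimal expected value of this stopping problem against the standard $y$, with the seed regarded as part of the state. Clearly $v_\kappa^D\le v_\kappa$.

**Theorem 1.** *For every alternative as in §1 and every $\kappa>0$, there is a design $D$ such that*
$$v^D_\kappa(y)\ \ge\ v_{150\kappa}(y)\qquad\text{for all }y\in\mathbb R.$$

For intuition, suppose that each experiment reports whether $U$ exceeds a chosen level. A plan tailored to $y$ asks about $y$, whereas bisection at the posterior median serves every $y$ with a few questions on average. Theorem 1 supplies a substitute for bisection when experiments have arbitrary costs, noise, and dependence.

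### 2.3. Construction of the Design

Multiply all costs by $150\kappa$, so that the benchmark is $v_1$ and the design pays the price $1/150$. Say that $y$ is *settled* at $s$ if $v_1(y,s)=g(y,s)$. Equivalently, $y\le\ell_1(s)$ or $y\ge u_1(s)$.

The design mixes four plans. The first two try to settle as many standards as possible within a budget. Among plans from $s$ whose cost never exceeds the budget, let
$$p^\downarrow(z)=\max \mathrm P_s\{u_1(s')\le z\},\qquad p^\uparrow(z)=\max \mathrm P_s\{\ell_1(s')\ge z\},$$
and set
$$z^\downarrow=\min\{z:p^\downarrow(z)\ge1/4\},\qquad z^\uparrow=\max\{z:p^\uparrow(z)\ge1/4\}.\tag{2}$$
The two *budget plans* attain $p^\downarrow(z^\downarrow)$ and $p^\uparrow(z^\uparrow)$, respectively.

The two *boundary plans* are defined when $\ell_{1/5}(s)<u_{1/5}(s)$. The upper one is optimal at price $1/5$ against the standard $u_{1/5}(s)$, and the lower one is optimal at that price against $\ell_{1/5}(s)$. By Proposition 1, we can choose each to perform at least one experiment. Denote their expected costs by $c^u,c^\ell\in[c_{\min},\infty)$.

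> **Figure 1. A Design for All Standards**
>
> Set $B=c_{\min}$, and repeat the following stage from the current state $s$.
>
> 1. If $\ell_{1/5}(s)=u_{1/5}(s)$, prescribe an arbitrary fixed experiment from now on.
> 2. Otherwise set $B^+=16B/15$ and $h=(4/B^++1/c^u+1/c^\ell)^{-1}$, and run one of the four plans.
>    - Each budget plan, with budget $B^+$, has probability $2h/B^+$. After either one, replace $B$ by $B^+$.
>    - The upper and lower boundary plans have probabilities $h/c^u$ and $h/c^\ell$. They leave $B$ unchanged.

The analysis compares the design with an optimizer who knows $y$ and receives a discount on the first $B$ units of spending. If $y$ can be settled cheaply, a budget plan settles it with constant probability. If it cannot, the optimizer is likely to exhaust the discount, so increasing $B$ raises the optimizer's value enough to pay for the stage. The boundary plans then turn that increase into actual reward.

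## 3. Selecting the Best of Multiple Alternatives

### 3.1. A Bound for the Value Function

Let $W_1,\dots,W_k$ be independent initial surrogates at price $\kappa$. The Whittle integral is
$$\Psi(\kappa)=\mathrm E\max\{m,W_1,\dots,W_k\}=m+\int_m^\infty\Big(1-\prod_{i=1}^k v'_{i,\kappa}(y)\Big)\,dy.$$
Given one design per alternative, with independent seeds, define $\Psi^D(\kappa)$ in the same way from the surrogates of $v^D_{i,\kappa}$.

**Proposition 2.** *For arbitrary independent alternatives, $V^*(\kappa)\le\Psi(\kappa)$. The designs of Theorem 1 satisfy $\Psi^D(\kappa)\ge\Psi(150\kappa)$.*

The first inequality is the undiscounted form of the bound of Brown and Smith (2013).

### 3.2. Allocation, Stopping, and Selection Rules

Fix a price $\kappa$ and a design for each alternative. Twins use the same design with independent seeds. Let $[\ell_{i,n},u_{i,n}]$ be the interval of Proposition 1(b) for the stopping problem along design $i$, after $n$ experiments.

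We make these intervals nested. Start with $[\underline w_{i,0},\overline w_{i,0}]=[\ell_{i,0},u_{i,0}]$. For $n\ge1$, let $\underline w_{i,n}$ and $\overline w_{i,n}$ be the points of $[\underline w_{i,n-1},\overline w_{i,n-1}]$ nearest to $\ell_{i,n}$ and $u_{i,n}$, respectively. The standard has the interval $[m,m]$.

To break ties, draw independent uniform labels $\xi_0,\dots,\xi_k$ from $[0,1]$. An endpoint or surrogate value $y$ of alternative $i$ is treated as the pair $(y,\xi_i)$, and pairs are ordered lexicographically. Let $G_i$ be the distribution function, in this order, of the labeled surrogate of $v^D_{i,\kappa}$. Let $G_0$ be that of $(m,\xi_0)$, and put $H_i=\prod_{j\ne i}G_j$, where $j$ ranges over $0,\dots,k$. The procedure uses
$$(\kappa,H)=\begin{cases}(3,\ H_1)&\text{if the alternatives are a priori identical,}\\[2pt] \big(6,\ \prod_{j=0}^kG_j\big)&\text{if each of }1,\dots,k\text{ has a twin.}\end{cases}\tag{3}$$
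The *width* of an interval $[x,z]$ is $H(z)-H(x)$.

> **Figure 2. The Selection Procedure**
>
> 1. Let $a$ and $b$ be the alternatives among $0,\dots,k$ with the largest and second largest current upper endpoints.
> 2. If the lower endpoint of $a$ exceeds the upper endpoint of $b$, stop and select $a$.
> 3. Otherwise perform the next experiment in the design of whichever of $a$ and $b$ has the greater width, choosing $a$ in a tie. Update its interval and return to Step 1.

Refining one of two overlapping intervals is a familiar idea (Kahan 1991, Kalyanakrishnan et al. 2012, Gabillon et al. 2012). The nested endpoints used here are a two-sided version of the prevailing charges of Weber (1992).

**Proposition 3.** *In either case of (3), and for any designs, the procedure $\pi$ of Figure 2 stops almost surely and satisfies $V^\pi(1)\ge\Psi^D(\kappa)$.*

### 3.3. Performance Guarantees

**Theorem 2.** *Let $K=450$ if the alternatives are a priori identical, and let $K=900$ if each of $1,\dots,k$ has a twin. With the designs of Theorem 1, the procedure $\pi$ of Figure 2 satisfies*
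$$V^*(K)\ \le\ \Psi(K)\ \le\ V^\pi(1)\ \le\ V^*(1)\ \le\ \Psi(1).\tag{4}$$
*If every menu has one type of experiment, (4) holds with $K=3$ and $K=6$, respectively.*

Thus the value of the $k$-alternative dynamic program lies between two one-dimensional integrals of the $k=1$ solution. The next result shows that the loss can be confined to experimental effort.

**Corollary 1.** *Assume one of the cases of Theorem 2, and let $\pi'$ be any policy with finite expected cost.*

*(a) $\mathrm E_\pi[C+OC]\le\mathrm E_{\pi'}[KC+OC]$. In particular, the total penalty of $\pi$ is at most $K$ times the optimal penalty.*

*(b) For each $\eta>0$, some lottery over finitely many procedures of Theorem 2, built for rescaled costs, has expected opportunity cost at most $\mathrm E_{\pi'}[OC]+\eta$ and expected cost at most $K\,\mathrm E_{\pi'}[C]+\eta$.*

## 4. Selection When Alternatives Have No Twins

A single alternative without a twin can invalidate (4).

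**Proposition 4.** *For every $K\ge1$ there is an instance with $k=3$, in which two alternatives are twins and each menu has one type, such that $V^*(1)<\Psi(K)$.*

A guarantee for all instances is available if we give up a small fraction of the net benefit over the standard. Fix $\theta\in(0,1/2]$ and use the designs of Theorem 1 at price $\kappa=2/\theta$. At any time, let $W_i$ and $[\ell_i,u_i]$ be the surrogate and interval for design $i$ at its *current* state. Take these surrogates to be independent, with $W_0=\ell_0=u_0=m$. Put
$$p_i=\mathrm P\Big\{\ell_i\le\max_{j\ne i}W_j\le u_i\Big\}$$
if $\ell_i<u_i$, and $p_i=0$ otherwise. The procedure $\pi_\theta$ advances the design of any alternative with $p_i\ge\theta$. When there is none, it selects the largest posterior mean.

**Theorem 3.** *For arbitrary independent alternatives as in §1 and every $\theta\in(0,1/2]$,*
$$V^{\pi_\theta}(1)-m\ \ge\ \frac{V^*(300/\theta)-m}{1+2\theta^2}.$$

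This guarantee is weaker than Theorem 2. It does not bound the ratio of total penalties.

## 5. Conclusion

Chick and Frazier (2012) proposed solving a selection problem through comparisons of single alternatives with a standard. For independent alternatives that have twins, a procedure built on such comparisons loses only a universal factor in the price of experiments. This remains true for any finite menu of nondestructive experiments, because the choice of experiment can be separated from the standard at a constant price.

The best constants remain open. So does the extent to which the results survive discounting, correlation between alternatives, or experiments that alter the alternative being studied.

## Appendix. Mathematical Proofs

Each one-alternative value below is bounded in absolute value by $|y|+\mathrm E[|U|\mid s]$. Each multialternative value is bounded by $|m|+\sum_i\mathrm E[|U_i|\mid s_i]$. These bounds give the uniform integrability needed to pass from truncated stopping times to almost surely finite ones.

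**Proof of Proposition 1.** (a) Truncating a plan shows that the finite-horizon values increase to $v_\kappa$. The menu is finite, so their recursions give (1) in the limit, along with measurability in $(y,s)$.

Along a plan that takes maximizing actions, $v_\kappa(y,s_n)-\kappa C_n$ is a martingale up to stopping, where $C_n$ is the cost so far. Hence
$$\kappa\,\mathrm E_sC_n\le\mathrm E_s\max\{y,U\}-g(y,s)\le\mathrm E_s|U-\mu(s)|.$$
Each experiment costs at least $c_{\min}$, so the plan stops almost surely. It stops where $v_\kappa=g$, and letting $n\to\infty$ shows that it is optimal.

(b) A fixed plan with a fixed final decision rule has a value that is affine in $y$, with slope in $[0,1]$. Thus $v_\kappa(\cdot,s)$ is convex with slopes in $[0,1]$. Also
$$g(y,s)\le v_\kappa(y,s)\le\max\big\{g(y,s),\ \mathrm E_s\max\{y,U\}-\kappa c_{\min}\big\},$$
so $v_\kappa=g$ for all large $|y|$. This gives the two endpoints. The right derivative of $v_\kappa(\cdot,s)$ is the distribution function of the required $W$. Strictly between the endpoints, $v_\kappa>g$, so an experiment attains the maximum in (1). Continuity in $y$ and finiteness of the menu extend this to the endpoints.

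(c) From $s'$, imitate an optimal plan for $s$, reading outcomes that are already known instead of buying them. The imitation reaches the same final decision and never costs more. Q.E.D.

Parts (a) and (b) hold with the same proofs for stopping along a design. The seed is then part of the state, and each state has one available experiment. In that setting, (1) and Jensen's inequality show that one more experiment cannot decrease the expected value function.

### Lemmas and Definitions for the Proof of Theorem 1

We use the cost units of §2.3. A budget permits a bounded number of experiments, so the maxima defining $p^\downarrow$ and $p^\uparrow$ are attained by backward induction. The same induction, with bounded convergence, shows that $p^\downarrow$ is nondecreasing and right-continuous, with limits $0$ and $1$. The mirror statements hold for $p^\uparrow$. Hence the points in (2) exist and are measurable in the state.

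Always $h\ge c_{\min}/6$. While the state is unchanged, each stage therefore has probability bounded away from zero of running a boundary plan. So Figure 1 almost surely produces a next experiment.

Fix a standard $y$ and an initial state $s_0$, and omit $y$ from the notation. Define the discounted cost and its optimal value by
$$\varphi_B(C)=C-\tfrac45\min\{C,B\},\qquad \Theta(s,B)=\sup_{\text{plans}}\mathrm E_s[g(s')-\varphi_B(C)].$$
Since $C/5\le\varphi_B(C)\le C$,
$$g(s)\le v_1(s)\le\Theta(s,B)\le v_{1/5}(s).\tag{5}$$

**Lemma 1.** *The function $\Theta(s,B)$ is nondecreasing in $B$, and $\mathrm E_s\Theta(s',B)\ge\Theta(s,B)$ for every plan. Its supremum is attained by a plan that stops only where $y$ is settled.*

**Proof.** Monotonicity is immediate. The imitation argument of Proposition 1(c) applies because $\varphi_B$ is nondecreasing. Finally,
$$\varphi_B(c+C)=\varphi_B(c)+\varphi_{(B-c)^+}(C).$$
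Thus $\Theta$ is the value of a dynamic program with state $(s,B)$ and step costs at least $c_{\min}/5$. The proof of Proposition 1(a) gives an optimal plan that stops only where this value equals $g$. By (5), $y$ is settled there. Q.E.D.

Define the potential
$$L(s,B)=80\,\Theta(s,B)-16B\cdot\mathbf 1\{y\text{ is not settled at }s\}.$$

**Lemma 2.** *If $y$ is not settled at the start of a stage, the conditional expected increase of $L$ in that stage is at least $4h$.*

**Proof.** By (5), Step 1 of Figure 1 does not apply. A boundary plan cannot decrease $L$ in expectation, by Lemma 1. A budget plan is chosen with total probability $4h/B^+$. It therefore suffices to show that, given this choice, the expected increase is at least $B^+$. Note that $16B=15B^+$.

*Case 1: $y\ge z^\downarrow$ or $y\le z^\uparrow$.* One of the two equally likely budget plans settles $y$ with probability at least $1/4$. So $y$ remains unsettled with probability at most $7/8$. The subtracted term in $L$ falls from $15B^+$ to at most $14B^+$ in expectation. The first term does not decrease in expectation, by Lemma 1.

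*Case 2: $z^\uparrow<y<z^\downarrow$.* Every plan with budget $B^+$ settles $y$ with probability at most $p^\downarrow(y)+p^\uparrow(y)<1/2$. Consider the optimal plan for $\Theta(s,B)$ from Lemma 1, with cost $C$. Cut it off just before its cost would exceed $B^+$. The truncated plan settles $y$ on the event $\{C\le B^+\}$, so $\mathrm P_s\{C>B^+\}>1/2$. Using the untruncated plan with the larger discount gives
$$\Theta(s,B^+)-\Theta(s,B)\ \ge\ \tfrac45\,(B^+-B)\,\mathrm P_s\{C>B^+\}\ \ge\ \frac{B^+}{40}.$$
By Lemma 1, the first term of $L$ rises by at least $2B^+$ in expectation. The subtracted term rises by at most $16B^+-15B^+=B^+$. Q.E.D.

**Lemma 3.** *If $v_{1/5}(s)>g(s)$ at the start of a stage, the conditional expected increase of $g$ in that stage is at least $h/5$.*

**Proof.** Write $\ell=\ell_{1/5}(s)$ and $u=u_{1/5}(s)$, so that $\ell<y<u$. Optimality of the upper and lower boundary plans gives, respectively,
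$$\mathrm E_s(\mu(s')-u)^+=c^u/5,\qquad \mathrm E_s(\ell-\mu(s'))^+=c^\ell/5.$$
If $y\ge\mu(s)$, the upper plan increases $g$ in expectation by $\mathrm E_s(\mu(s')-y)^+\ge c^u/5$, and it has probability $h/c^u$. If $y<\mu(s)$, the lower plan increases $g$ in expectation by $\mathrm E_s(y-\mu(s'))^+\ge c^\ell/5$, and it has probability $h/c^\ell$. By Jensen's inequality, no plan decreases $g$ in expectation. Q.E.D.

**Proof of Theorem 1.** Let $s_t,B_t,h_t$ be the quantities at the start of stage $t$, with the design's random choices revealed stage by stage. The conditional expected cost of stage $t$ is at most $6h_t$. Define
$$\sigma=\min\{t:v_1(s_t)=g(s_t)\},\qquad \tau=\min\{t:v_{1/5}(s_t)=g(s_t)\}.$$
By (5), $\sigma\le\tau$. Lemma 3 and the bound $\mathrm E g(s_{\tau\wedge n})\le\mathrm E\max\{y,U\}$ show that $\mathrm E\sum_{t<\tau}h_t<\infty$. Since $h_t\ge c_{\min}/6$, the time $\tau$ is almost surely finite. Put
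$$F=\mathrm E g(s_\tau)=\mathrm E v_{1/5}(s_\tau).$$

*Stages before $\sigma$.* We first check that $L(s_0,c_{\min})\ge80v_1(s_0)$. If $y$ is settled at $s_0$, this follows from (5). Otherwise an optimal plan for $v_1(s_0)$ spends at least $c_{\min}$. Then $\Theta(s_0,c_{\min})\ge v_1(s_0)+\frac45c_{\min}$, which suffices.

Next, (5) and Proposition 1(c) give
$$\mathrm E L(s_{\sigma\wedge n},B_{\sigma\wedge n})\le80\,\mathrm E v_{1/5}(s_{\sigma\wedge n})\le80F.$$
Summing Lemma 2 and letting $n\to\infty$ yields
$$\mathrm E\sum_{t<\sigma}h_t\le20\,\big(F-v_1(s_0)\big).$$

*Stages from $\sigma$ to $\tau$.* Proposition 1(c) gives $\mathrm E g(s_\sigma)=\mathrm E v_1(s_\sigma)\ge v_1(s_0)$. Summing Lemma 3 therefore yields
$$\mathrm E\sum_{\sigma\le t<\tau}h_t\le5\,\big(F-v_1(s_0)\big).$$

The cost $C$ of following the design until $\tau$ thus satisfies $\mathrm EC\le150\,(F-v_1(s_0))$. Equivalently,
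$$\mathrm E\big[g(s_\tau)-C/150\big]\ge v_1(s_0).$$
The stopping time depends on $y$, but the design does not. Averaging over the description and restoring the original cost units proves the theorem. Q.E.D.

### Proofs for Multiple Alternatives

**Proof of Proposition 2.** Along any policy, let $\Psi_t$ be the expected maximum of $m$ and independent surrogates at the current states. For each $i$, we can write $\Psi_t=\mathrm E\,v_{i,\kappa}(Y,s_i)$, where $Y$ is the maximum of $m$ and the other surrogates. By (1), an experiment of cost $c$ on alternative $i$ raises $\Psi_t$ in expectation by at most $\kappa c$. By Jensen's inequality, $\Psi_t$ is at least $m$ and every posterior mean. Hence $\mathrm E U_I\le\Psi(\kappa)+\kappa\,\mathrm EC$.

For the second claim, replace the surrogate of $v_{i,150\kappa}$ by that of $v^D_{i,\kappa}$, one alternative at a time. Condition on the maximum of $m$ and the other surrogates. Theorem 1 shows that no replacement decreases the expected maximum. Q.E.D.

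For the next two proofs, generate the entire path of each design in advance. Let $c_{i,n}$ be the cost of experiment $n+1$ on alternative $i$. For a labeled number $Y$, define
$$C_i(Y)=\sum_{n\ge0}c_{i,n}\mathbf 1\{\underline w_{i,n}<Y<\overline w_{i,n}\}.$$
Labels are used in comparisons and ignored in arithmetic.

**Lemma 4.** *The nested intervals of alternative $i$ shrink almost surely to a point $Z_i$, which has the law of the surrogate of $v^D_{i,\kappa}$. Give $Z_i$ the label $\xi_i$. For each fixed labeled $Y$,*
$$\mathrm E\big[(U_i-Z_i)\mathbf 1\{Z_i>Y\}\big]=\kappa\,\mathrm E C_i(Y)\le2\,\mathrm E|U_i|.\tag{6}$$

**Proof.** Omit $i$, and let $y$ be the numerical value of $Y$. Almost surely the label of $Y$ differs from $\xi$. Consider the rule that continues while $\underline w_n<Y<\overline w_n$. On stopping, it selects the alternative if $Y<\underline w_n$ and the standard if $Y>\overline w_n$.

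This rule always takes a maximizing action against $y$. While it continues, the nested interval is nondegenerate and so is contained in $[\ell_n,u_n]$. Continuing is then maximizing by Proposition 1(b). Suppose that it stops with $Y>\overline w_n$. Then $n=0$ or $\overline w_n<\overline w_{n-1}$. In either case $u_n\le\overline w_n$ numerically, so $y\ge u_n$ and taking the standard is maximizing. The other case is symmetric.

By Proposition 1(a), the rule is optimal, stops almost surely, and obeys the cost bound in (6). Applying this to every rational $y$, with label $1/2$, shows that the intervals shrink to a point $Z$. The rule selects the alternative exactly when $Z>Y$. Hence
$$v^D_\kappa(y)=\mathrm E\big[U\mathbf 1\{Z>Y\}+y\mathbf 1\{Z<Y\}\big]-\kappa\,\mathrm EC(Y).\tag{7}$$

The same rule is feasible against any other standard, so $\mathrm P\{Z<Y\}$ is a subgradient of $v_\kappa^D$ at $y$. The derivative of $v^D_\kappa$ therefore equals the distribution function of $Z$ almost everywhere. This identifies the law of $Z$ and gives $v_\kappa^D(y)=\mathrm E\max\{y,Z\}$. Substituting into (7) proves (6). Q.E.D.

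Let $Z_0=(m,\xi_0)$ and $Y_i=\max_{j\ne i}Z_j$. Then $Y_i$ has distribution function $H_i$ and is independent of the reward, path, and label of alternative $i$. The labels remove all jumps, so $H_i$ takes every value in $(0,1)$ and $H_i(Y_i)$ is uniform on $[0,1]$.

**Lemma 5.** *Assume either case of (3). For $i\ge1$ and labeled numbers $x\le z$, put $w=H(z)-H(x)$. Then*
$$\mathrm P\{H(x)-w\le H(Y_i)\le H(z)+w\}\le\kappa\,\mathrm P\{x<Y_i<z\}.$$

**Proof.** For identical alternatives, $H=H_i$. The left side is at most $3w$, and the right side equals $3w$.

In the twin case $H=G_iH_i$, and one factor of $H_i$ equals $G_i$. In particular, $H\ge H_i^2$. If $H(z)=0$, the event on the left implies $H_i(Y_i)=0$ and has probability zero.

Otherwise put $d=w/H(z)$. Since $G_i$ is nondecreasing, $H_i(Y_i)/H_i(z)$ lies between $1$ and $H(Y_i)/H(z)$. On the event in question, it therefore lies in $[1-2d,1+d]$. The event thus has probability at most $3dH_i(z)$.

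Because $G_i$ is a factor of $H_i$, we also have $G_i(x)/G_i(z)\ge H_i(x)/H_i(z)$. Hence $1-d\ge(H_i(x)/H_i(z))^2$, and
$$\mathrm P\{x<Y_i<z\}=H_i(z)-H_i(x)\ge H_i(z)\big(1-\sqrt{1-d}\,\big)\ge\tfrac12dH_i(z).$$
The two bounds give the factor $6$. Q.E.D.

**Proof of Proposition 3.** The standard is never chosen in Step 3. If it is $a$, the procedure has already stopped, and if it is $b$, its width is zero.

Suppose that the procedure performs experiment $n+1$ on alternative $i$. Let $j$ be the other member of $\{a,b\}$ at that time. Among alternatives other than $i$, alternative $j$ has the largest upper endpoint. Every limit lies in its own current interval, so $Y_i$ lies in the interval of $j$. That interval meets the interval of $i$ and has no greater width. With $w$ denoting the width of the interval of $i$, we obtain
$$H(\underline w_{i,n})-w\le H(Y_i)\le H(\overline w_{i,n})+w.$$
Condition on the path and label of $i$, apply Lemma 5, multiply by $c_{i,n}$, and sum over $i$ and $n$. This gives
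$$\mathrm E_\pi C\le\kappa\sum_{i=1}^k\mathrm E C_i(Y_i).\tag{8}$$
The right side is finite by (6), so the procedure stops almost surely.

On stopping, the interval of $a$ lies above all the others. Thus $I=i$ exactly when $Z_i>Y_i$. Apply (6) conditionally on $Y_i$ and sum over $i$, noting that $U_0=Z_0$ numerically:
$$\mathrm E_\pi U_I=\mathrm E\max_{0\le i\le k}Z_i+\kappa\sum_{i=1}^k\mathrm EC_i(Y_i).$$
The first term on the right is $\Psi^D(\kappa)$ by Lemma 4. Subtracting (8) completes the proof. Q.E.D.

**Proof of Theorem 2.** Propositions 2 and 3 give
$$V^\pi(1)\ge\Psi^D(\kappa)\ge\Psi(150\kappa)\ge V^*(150\kappa),$$
with $\kappa=3$ or $6$. Also $V^\pi(1)\le V^*(1)\le\Psi(1)$. When every menu has one type, a design imposes no restriction, so $\Psi^D(\kappa)=\Psi(\kappa)$. Q.E.D.

**Proof of Corollary 1.** For (a), subtract both sides of $V^\pi(1)\ge V^{\pi'}(K)$ from $\mathrm E\max_iU_i$, and use $OC\ge0$.

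For (b), let $\pi_\lambda$ be the procedure built for costs multiplied by $\lambda>0$. In the original cost units, (a) gives
$$\mathrm E_{\pi_\lambda}[\lambda C+OC]\le\mathrm E_{\pi'}[\lambda KC+OC].\tag{9}$$
Let $S$ be the closed convex hull of all points that coordinatewise dominate $(\mathrm E_{\pi_\lambda}C,\mathrm E_{\pi_\lambda}OC)$ for some $\lambda$. Suppose that $(K\,\mathrm E_{\pi'}C,\mathrm E_{\pi'}OC)\notin S$. Then some linear functional with nonnegative coefficients is strictly smaller at this point than its infimum over $S$. Because $S$ lies in the nonnegative quadrant, both coefficients can be made positive while keeping the strict inequality. Taking $\lambda$ to be their ratio contradicts (9). So the point belongs to $S$, which is the claim. Q.E.D.

**Proof of Proposition 4.** Let $m=0$ and $0<p<1/(12K)$. Let $U_1=1$ with probability $p$, and $U_1=3$ otherwise. For $i=2,3$, let $U_i=2$ with probability $p$, and $U_i=0$ otherwise. Descriptions are empty. Each alternative has one experiment, which reveals its reward and costs $2p^2$.

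Any experimentation costs at least $2p^2$. Without it, the best selection is alternative 1, whose expected opportunity cost is $p(2p-p^2)\ge p^2$. Hence $\mathrm E\max_iU_i-V^*(1)\ge p^2$.

The difference $\mathrm E\max\{y,U_i\}-v_{i,K}(y)$ is at most $2Kp^2$. It vanishes unless $y$ lies strictly between the two possible values of $U_i$. Replace $U_1,U_2,U_3$ by their surrogates in that order. In the first replacement, the maximum of the others exceeds $1$ with probability at most $2p$. In each later replacement, it is below $2$ with probability at most
$$\mathrm P\{W_1<2\}\le\mathrm E[3-W_1]=2p,$$
where we used $W_1\le3$. Therefore $\mathrm E\max_iU_i-\Psi(K)\le12Kp^3<p^2$. Q.E.D.

**Proof of Theorem 3.** Let $\Psi_t$ be the expected maximum of the current surrogates, so that $\mathrm E\Psi_0=\Psi^D(\kappa)$. Suppose that the procedure advances design $i$ at cost $c$. The expected increase in that design's value function is nonnegative at every standard. By Proposition 1(b), it equals $\kappa c$ at standards in $[\ell_i,u_i]$. Thus $\Psi_t$ rises in expectation by at least $p_i\kappa c\ge2c$. Since $\mathrm E\Psi_t$ is bounded, the procedure stops at an almost surely finite time $T$, and
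$$\mathrm E\Psi_T\ge\Psi^D(\kappa)+2\,\mathrm EC.\tag{10}$$

Let $\mu_i$ denote the posterior means at $T$, with $\mu_0=m$. We claim that
$$\Psi_T-m\le(1+2\theta^2)\big(\max_i\mu_i-m\big).\tag{11}$$
Let $a$ and $b$ have the largest and second largest values of $u_i$. If $u_b\le\ell_a$, then $\Psi_T=\mu_a$ and (11) holds.

Otherwise $\ell_a<u_b\le u_a$. Put $Y=\max_{j\ne a}W_j$, so that $Y\le u_b$ and $\mathrm P\{Y\ge\ell_a\}=p_a<\theta$. This forces $m<\ell_a$ and $\ell_b<\ell_a$. It follows that $\ell_b<u_b$ and $\mathrm P\{W_a\le u_b\}=p_b<\theta$. By independence,
$$\Psi_T-\mu_a=\mathrm E(Y-W_a)^+\le\theta^2(u_b-\ell_a).$$
On the other hand,
$$\mu_a-m\ge\mathrm E[W_a-\ell_a]\ge(1-\theta)(u_b-\ell_a).$$
Since $\theta\le1/2$, these two inequalities prove (11).

Combining (10) and (11), and using $1+2\theta^2\le2$, gives
$$V^{\pi_\theta}(1)-m\ge\frac{\Psi^D(\kappa)-m+2\,\mathrm EC}{1+2\theta^2}-\mathrm EC\ge\frac{\Psi^D(\kappa)-m}{1+2\theta^2}.$$
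Proposition 2 with $\kappa=2/\theta$ completes the proof. Q.E.D.
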